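\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\mur}{\hat{\mu}}
\newcommand{\trans}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Structure-Preserving Interpolation of Parametric Bilinear Systems\\
with Order Bounds from the Geometry of the Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

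\begin{abstract}
Two-sided projection matches the subsystem transfer functions of a structured
parametric bilinear system and their sensitivities at $q$ samples. Its order is
proportional to $q$ in general, and the reduced model may be singular or
unstable. For real systems and samples closed under conjugation, we meet the
same conditions with a model of the same structure that is always well defined.
The coefficients of its linear part are symmetric and arbitrarily close to
prescribed multiples of the identity. The samples determine a set $X$ of nodes
in a projective space. If each node belongs to boundedly many samples, the order
is $O(\rho)$, where $\rho$ is the larger of $\sqrt{|X|}$ and the maximal number
of nodes per degree on an algebraic curve. For random samples this is
$O(\sqrt q)$, unless the structure confines the nodes to a curve. When the input
and output matrices are constant and the first transfer function is matched at
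all nodes, an order proportional to $\rho$ is necessary in the worst case, for
every node set. The model is a Petrov--Galerkin projection under a rank
condition, which holds for generic systems of sufficiently large dimension.
\end{abstract}

\section{Introduction}

Optimization and design studies evaluate a dynamical model at many parameter
values. Such models often combine bilinear input terms with a differential
structure that is dictated by the physics. A typical case is the mechanical
system
\begin{equation}\label{eq:mech}
  M\ddot\zeta+D\dot\zeta+\Big(S_0+\sum_{i=1}^d\mu_iS_i\Big)\zeta
  =\sum_{j=1}^mN_j\zeta\,u_j+Bu,\qquad y=C\zeta,
\end{equation}
with $n$ internal variables $\zeta$, $m$ inputs $u$, $p$ outputs $y$ and
parameters $\mu\in\M\subset\R^d$. Structure-preserving model reduction looks for
a system of the same form with $r\ll n$ internal variables. In the interpolatory
approach, this system has to reproduce values and derivatives of the subsystem
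transfer functions $G_1,G_2,\ldots$ at chosen samples
$(\sigma_1,\ldots,\sigma_k,\mur)$.

Projections that match parameter sensitivities were constructed for linear
systems in~\cite{BBBG} and for first-order bilinear systems in~\cite{CGB}.
Building on~\cite{BGW1}, Benner, Gugercin and Werner~\cite[Theorem~3]{BGW2}
obtained the corresponding result for general structures. Tangential versions
are given in~\cite{BGW3}, and polynomial systems are treated in~\cite{GPB}. In
these constructions every sample contributes its own basis vectors. Unless the
vectors happen to be dependent, exact interpolation at $q$ samples therefore
takes an order proportional to $q$; see~\cite[Remark~2]{BGW2}. Moreover,
\cite[Theorem~3]{BGW2} assumes that the reduced model is nonsingular at the
samples, and it guarantees neither stability nor definiteness.

For linear systems, smaller interpolants are known to exist in several settings.
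Structures with three or more terms have spare degrees of freedom, which are
used in~\cite{SUBG} to match additional data. In~\cite{GPeB}, the least order is
sought by rank minimization. On tensor grids, multivariate Loewner
realizations~\cite{AIL,AGP} can be much smaller than the grid. We are not aware
of an earlier result that gives the size of the least order for an arbitrary set
of samples, or of a bound sublinear in $q$ for the conditions of~\cite{BGW2}.

In this paper, the factor $q$ is replaced by a geometric quantity $\rho(X)$ of
the node set $X$, defined in~\eqref{eq:rho}, with
$\sqrt{|X|}\le\rho(X)\le|X|\le kq$. We work with real systems and samples closed
under conjugation. The structure, $k$ and the derivative orders are regarded as
fixed.
\begin{itemize}
\item All conclusions of~\cite[Theorem~3]{BGW2} can be met with order
  $O(\chi\rho(X))$, where $\chi$ measures the overlap of the samples and is at
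  most $2$ if only conjugate samples share nodes. No assumption on the reduced
  model is needed. The coefficients of its linear part can be made symmetric
  positive definite, and this part can be made stable for all parameters if the
  structure admits a scalar model with a uniform stability margin
  (Theorem~\ref{thm:main} and Remark~\ref{rem:stable}).
\item For constant input and output matrices and any $X$, matching $G_1$ on $X$
  takes an order proportional to $\rho(X)$ in the worst case
  (Theorem~\ref{thm:lower}).
\item For random samples, order $O(\sqrt q)$ suffices almost surely, provided
  the structure does not confine the nodes to a curve
  (Corollary~\ref{cor:random}).
\end{itemize}
Our constants are larger than those in~\cite{BGW2}, so the order improves only
when there are many samples. The model always has the structure of the original
system. We show that it is a projection of that system under a rank condition,
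and that this can fail without one. We give no error estimate between the
samples and no bound on the norms of the reduced input and output matrices.

Section~\ref{sec:basics} fixes the setting. Section~\ref{sec:strint} solves a
Hermite problem for linear matrix pencils, and Section~\ref{sec:sens} derives
the main theorem from it. Lower bounds are proved in Section~\ref{sec:opt}. Two
examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:concl}
concludes the paper.

\section{Mathematical preliminaries}\label{sec:basics}

As in~\cite{BGW2}, a system $G$ is given by matrix functions $\cC$, $\cK$,
$\cN_1,\ldots,\cN_m$, $\cB$ of the frequency $s$ and the parameter $\mu$. Its
transfer function $G_j(s_1,\ldots,s_j,\mu)\in\C^{p\times m^j}$ consists of the
blocks
\begin{equation}\label{eq:tf}
  (\cC\cK^{-1})(s_j,\mu)\,(\cN_{w_{j-1}}\cK^{-1})(s_{j-1},\mu)\cdots
  (\cN_{w_1}\cK^{-1}\cB)(s_1,\mu),\qquad 1\le w_i\le m,
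\end{equation}
and $G_1=\cC\cK^{-1}\cB$. We write the affine decompositions as
\begin{equation}\label{eq:struct}
  \cK=\sum_{i=0}^{\nu}h_iK_i,\qquad
  \cN_j=\sum_{i=1}^{n_N}f_{j,i}N_i,\qquad
  \cB=Bf_B,\qquad \cC=f_CC,
\end{equation}
with $\nu\ge1$ and constant matrices $K_i,N_i\in\R^{n\times n}$,
$B\in\R^{n\times n_B}$, $C\in\R^{n_C\times n}$. The functions $h_i$, $f_{j,i}$
and the entries of $f_B$, $f_C$ depend on $(s,\mu)$. They are assumed to be
analytic near all interpolation points and to take conjugate values at conjugate
frequencies. If $\cN_j$, $\cB$, $\cC$ are constant, then $n_N=n_B=m$ and
$n_C=p$.

A \emph{model of the same structure} and of order $r$ has the same scalar
functions and real matrices $\wh K_i,\wh N_i,\wh B,\wh C$ of state dimension
$r$. It is a \emph{projection} of $G$ if there are $V,W\in\R^{n\times r}$ with
\begin{equation}\label{eq:proj}
  \wh K_i=W^\trans K_iV,\qquad \wh N_i=W^\trans N_iV,\qquad
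  \wh B=W^\trans B,\qquad \wh C=CV .
\end{equation}

Fix $k\ge1$ and derivative orders $\ell_1,\ldots,\ell_k\ge0$. A \emph{sample} is
a tuple $(\sigma_1,\ldots,\sigma_k,\mur)\in\C^k\times\M$ for which all
$\cK(\sigma_i,\mur)$ are invertible. The interpolation conditions for this
sample are
\begin{align}
  \partial_{s_1^{j_1}\cdots s_{\eta+\theta}^{j_{\eta+\theta}}}
  (G_{\eta+\theta}-\wh G_{\eta+\theta})
  (\sigma_1,\ldots,\sigma_\eta,\sigma_{k-\theta+1},\ldots,\sigma_k,\mur)&=0,
  \label{eq:values}\\
  \nabla\partial_{s_1^{\ell_1}\cdots s_k^{\ell_k}}
  (G_k-\wh G_k)(\sigma_1,\ldots,\sigma_k,\mur)&=0.\label{eq:grad}
\end{align}
Here $\nabla$ collects the first derivatives in all frequencies and parameters.
Condition~\eqref{eq:values} is imposed for all $0\le\eta,\theta\le k$ with
$\eta+\theta\ge1$. In it, an argument that is evaluated at $\sigma_i$ is
differentiated $\ell_i$ times, and in the positions $\eta$ and $\eta+1$ all
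lower orders are included as well.

These are the conclusions of~\cite[Theorem~3]{BGW2}, whose Part~(a) is the case
$\ell_1=\cdots=\ell_k=0$. There they are proved for a projection with invertible
$\wh\cK(\sigma_i,\mur)$, whose trial and test spaces contain
\[
  r_V=\sum_{i=1}^k(\ell_i+1)m^i\qquad\text{and}\qquad
  r_W=\sum_{i=1}^k(\ell_i+1)\,p\,m^{k-i}
\]
prescribed vectors, respectively. With $r_0=\max\{r_V,r_W\}$, this construction
uses $qr_0$ basis vectors for $q$ samples.

We consider a family of $q\ge1$ samples that is closed under complex
conjugation. The \emph{nodes} of a sample are the points
\[
  [h_0(\sigma_i,\mur):\cdots:h_\nu(\sigma_i,\mur)]\in\PP^\nu,
  \qquad i=1,\ldots,k,
\]
of complex projective space, and $X$ denotes the set of all nodes. We define
\begin{equation}\label{eq:rho}
  \rho(X)=\max\Big\{\sqrt{|X|},\ \max_\Gamma\frac{|X\cap\Gamma|}{\deg\Gamma}\Big\},
\end{equation}
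where $\Gamma$ runs over the irreducible algebraic curves in $\PP^\nu$.

A sample \emph{meets} $x\in X$ if $x$ or $\bar x$ is one of its nodes. Two
nodes, possibly equal, are \emph{neighbors} if some sample meets both. The
\emph{overlap} $\chi$ is the maximum, over $x\in X$, of the number of samples
that meet a neighbor of $x$. If only conjugate samples share nodes, then
$\chi\le2$. If each node is met by at most $\chi_0$ samples, then
$\chi\le k\chi_0^2$.

Finally, we write $K(x)=\sum_ix_iK_i$ for $x\in\C^{\nu+1}$, so that
$\cK=K\circ h$. The $\ell$-jet of a function at a point is its Taylor polynomial
of degree $\ell$. We put
\[
  \gamma_\ell=\frac52(\ell+1)\binom{\nu+\lfloor\ell/2\rfloor}{\nu},
\]
and note that $\gamma_1=5$ for every $\nu$.

\section{Structured interpolation}\label{sec:strint}

A bivariate polynomial of degree $D$ can be realized by a linear pencil of size
$O(D)$, whereas a general polynomial in $\nu$ variables needs size proportional
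to $D^{\nu/2}$; see~\cite{BDDHP}. We therefore want to separate the nodes by
polynomials in only two linear forms.

Separation by polynomials in all variables, under a bound on the number of
points on curves, is due to Cheltsov~\cite[Theorem~1.1]{Che}, who also uses
general projections to the plane. For the next lemma we have to show in addition
that the projection itself creates no obstruction. Step~1 of the proof is a
known argument for points in the plane, cf.~\cite{EP}, and is included for
completeness. Step~2 is in the spirit of the differential characterization of
Chow forms~\cite[Chapter~4]{GKZ}. We use the following classical fact,
see~\cite{EGH}: the common zeros in $\PP^2$ of two coprime forms of degrees
$d_1,d_2\ge1$ impose independent conditions on the forms of degree $d_1+d_2-2$.

\begin{lemma}[Separation by two linear forms]\label{lem:sep}
Let $X\subset\C^\nu$ be finite and nonempty, $\rho=\rho(X)$ and
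$D=\lceil5\rho/2\rceil-3$. There are $\alpha,\beta\in\R^\nu$ such that every
function $X\to\C$ is the restriction of a polynomial of degree at most $D$ in
$y=\alpha\cdot x$ and $z=\beta\cdot x$.
\end{lemma}

\begin{proof}
Treat the entries of $\alpha$ and $\beta$ as indeterminates, and let
$\FF=\C(\alpha,\beta)$ and $\pi(x)=(\alpha\cdot x,\beta\cdot x)\in\FF^2$. It
suffices to show that the evaluations at $\pi(X)$ are linearly independent on
the polynomials of degree at most $D$ in $\FF[y,z]$. Indeed, a minor of size
$|X|$ of the evaluation matrix is then a nonzero polynomial in $(\alpha,\beta)$,
and so it is nonzero at some real point.

Suppose that the evaluations are dependent. Then there are a nonempty
$Z\subseteq X$ and nonzero $c_x\in\FF$ with
\begin{equation}\label{eq:rel}
  \sum_{x\in Z}c_x\,\varphi(\pi(x))=0\qquad\text{whenever }\deg\varphi\le D.
\end{equation}
Let $f\in\FF[y,z]$ be a nonzero polynomial of least degree $e$ that vanishes on
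$\pi(Z)$. We show that $|Z|>\rho e$, and then that $Z$ lies on curves in
$\C^\nu$ of total degree at most $e$. This contradicts~\eqref{eq:rho}.

\emph{Step 1: counting in the plane.}
Let $H(j)$ be the dimension of the space of functions on $\pi(Z)$ given by
polynomials of degree at most $j$, with $H(-1)=0$. Then $H(j)=\binom{j+2}2$ for
$j<e$. By~\eqref{eq:rel}, the spaces for $j$ and $D-j$ are orthogonal with
respect to a nondegenerate bilinear form. Hence
\begin{equation}\label{eq:hilb}
  H(j)+H(D-j)\le|Z|\le\rho^2,\qquad -1\le j\le D+1.
\end{equation}
If $e>(D+2)/2$, then $j=\lfloor D/2\rfloor$ gives $(D+2)(D+4)/4\le\rho^2$. This
is impossible, since $D+3\ge5\rho/2$ and $\rho\ge1$. Thus $D':=D+2-e\ge e$. We
claim that
\begin{equation}\label{eq:div}
  f\text{ divides every polynomial of degree at most }D'
  \text{ that vanishes on }\pi(Z).
\end{equation}

To prove this, pass to forms in three variables. Let $g$ be the greatest common
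divisor of the forms of degree $D'$ that vanish on $\pi(Z)$. It divides $f$.
Assume that $\deg g<e$. Then the set $Z'$ of points of $\pi(Z)$ with $g\ne0$ is
not empty. A vector space over $\FF$ is not a finite union of proper subspaces,
so one of these forms, say $\tilde f$, has $\tilde f/g$ coprime to $f/g$. Both
quotients vanish on $Z'$. Hence there is a form of degree
$e+D'-2\deg g-2=D-2\deg g$ that is nonzero at exactly one point of $Z'$. Its
product with $g$ violates~\eqref{eq:rel}. Therefore $\deg g=e$, which
proves~\eqref{eq:div}.

Now~\eqref{eq:div} and~\eqref{eq:hilb} with $j=D'$ give
\[
  |Z|\ge\binom{D'+2}2-\binom{D'-e+2}2+\binom e2=e(D+3-e).
\]
The right-hand side increases for $e\le(D+3)/2$. So $e>(D+4)/4$ would imply
$|Z|>(D+4)(3D+8)/16>3(D+3)^2/16>\rho^2$. Consequently $e\le(D+4)/4$, and
\begin{equation}\label{eq:room}
  D'\ge3e-2,\qquad |Z|\ge e\,\frac{3D+8}4>\rho e .
\end{equation}

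\emph{Step 2: lifting the plane curve.}
Let $P$ be an irreducible factor of $f$, and let $\LL$ be the field of fractions
of $\FF[y,z]/(P)$. Subscripts $y$, $z$, $\alpha_j$, $x_j$ will denote partial
derivatives. By the minimality of $e$, the polynomial $f$ is squarefree and $P$
vanishes at $\pi(x^\circ)$ for some $x^\circ\in Z$. If $P_y=0$, then $P$ is a
scalar multiple of $z-\beta\cdot x^\circ$, which vanishes at no other point of
$\pi(Z)$. In that case $(y-\alpha\cdot x^\circ)f/P$ contradicts~\eqref{eq:div}.
Hence $P_y\neq0$, so $f_y\ne0$ in $\LL$, and we can define
\[
  \xi_j=-f_{\alpha_j}/f_y\in\LL,\qquad j=1,\ldots,\nu.
\]

Let $\mathcal I$ be the ideal of all $Q\in\FF[y,z,x_1,\ldots,x_\nu]$ that vanish
at $(\pi(x),x)$ for every $x\in Z$. The set $Z$ does not depend on
$(\alpha,\beta)$. By the chain rule, $\mathcal I$ is therefore invariant under
the derivations
\[
  \mathsf A_j=\frac{\partial}{\partial\alpha_j}+x_j\frac{\partial}{\partial y},
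  \qquad
  \mathsf B_j=\frac{\partial}{\partial\beta_j}+x_j\frac{\partial}{\partial z}.
\]
In particular, $\mathcal I$ contains
\begin{equation}\label{eq:list}
  y-\alpha\cdot x,\quad z-\beta\cdot x,\quad f,\quad
  \mathsf A_jf=f_{\alpha_j}+x_jf_y,\quad \mathsf B_jf,\quad
  \mathsf A_i\mathsf A_jf,\quad \mathsf B_i\mathsf A_jf .
\end{equation}
Each $Q$ in this list has degree at most $e$ in $(y,z,x)$ and at most $2$ in
$x$. Substituting $-f_{\alpha_j}/f_y$ for $x_j$ in $f_y^2Q$ thus gives a
polynomial in $\FF[y,z]$ of degree at most $3e-2$. Since
$\mathsf A_jf\in\mathcal I$, its value at $\pi(x)$, $x\in Z$, is
$f_y(\pi(x))^2Q(\pi(x),x)=0$. By~\eqref{eq:div} and~\eqref{eq:room}, it is a
multiple of $f$. Hence $Q(y,z,\xi)=0$ in $\LL$ for all $Q$ in~\eqref{eq:list}.

In the space of differentials of $\LL$ over $\C$, let
$\omega_1=dy-\xi\cdot d\alpha$ and $\omega_2=dz-\xi\cdot d\beta$. For every $Q$,
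with all coefficients evaluated at $(y,z,\xi)$, we have
\[
  d\big(Q(y,z,\xi)\big)=\sum_i(\mathsf A_iQ)\,d\alpha_i
  +\sum_i(\mathsf B_iQ)\,d\beta_i+Q_y\omega_1+Q_z\omega_2+\sum_iQ_{x_i}d\xi_i .
\]
The choice $Q=f$ gives $f_y\omega_1+f_z\omega_2=0$. The choice $Q=\mathsf A_jf$
shows that $f_y\,d\xi_j$ is a combination of $\omega_1$ and $\omega_2$. So all
$d\xi_j$ are multiples of $\omega_2$, and $\C(\xi)$ has transcendence degree at
most $1$.

On the other hand, $y=\alpha\cdot\xi$ and $z=\beta\cdot\xi$, so
$\LL=\C(\alpha,\beta,\xi)$, and this field has transcendence degree $2\nu+1$.
Thus $\xi$ is the generic point of an irreducible curve $\Gamma_P\subset\C^\nu$,
and the entries of $\alpha,\beta$ are algebraically independent over $\C(\xi)$.
Scale $P$ to be irreducible in $\C[\alpha,\beta,y,z]$. We have shown that
\[
  \psi\colon\C^{2\nu}\times\Gamma_P\to\{P=0\},\qquad
  (\alpha,\beta,x)\mapsto(\alpha,\beta,\alpha\cdot x,\beta\cdot x),
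\]
is well defined and dominant. Its image is then dense in the Euclidean topology
as well.

\emph{Step 3: the lifted curves cover $Z$.}
In this step $\alpha,\beta$ are complex vectors. For general
$(\alpha,\beta,y_0)$, the hyperplane $\alpha\cdot x=y_0$ meets $\Gamma_P$ in
$\deg\Gamma_P$ points with distinct values of $\beta\cdot x$. These values are
roots of the nonzero polynomial $P(\alpha,\beta,y_0,\cdot)$. Hence
$\deg\Gamma_P$ is at most the degree of $P$ in $(y,z)$, and
$\sum_P\deg\Gamma_P\le e$.

Let $x\in Z$. Some factor $P$ satisfies
$P(\alpha,\beta,\alpha\cdot x,\beta\cdot x)=0$ identically. Choose $\alpha$ such
that the linear form it defines is nonzero at the finitely many points of
$\Gamma_P$ at infinity. Then $\{x'\in\Gamma_P:\alpha\cdot x'=\alpha\cdot x\}$ is
finite. Choose $\beta$ with $\beta\cdot x'\ne\beta\cdot x$ for all $x'\ne x$ in
this set. The point $(\alpha,\beta,\alpha\cdot x,\beta\cdot x)$ is a limit of
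points $\psi(\alpha^{(i)},\beta^{(i)},x^{(i)})$. The $x^{(i)}$ are bounded,
because otherwise their directions would accumulate at a point of $\Gamma_P$ at
infinity that is annihilated by $\alpha$. An accumulation point $x'\in\Gamma_P$
satisfies $\alpha\cdot x'=\alpha\cdot x$ and $\beta\cdot x'=\beta\cdot x$, so
$x=x'\in\Gamma_P$. It follows that $|Z|\le\sum_P|X\cap\Gamma_P|\le\rho e$, in
contradiction to~\eqref{eq:room}.
\end{proof}

We now turn the lemma into a realization result. The triangular pencil in the
proof is a transfer function version of~\cite[Proposition~5.2]{BDDHP}. A
perturbation argument makes it symmetric without changing its size or the
interpolated data.

\begin{theorem}[Hermite interpolation by symmetric pencils]\label{thm:pencil}
Let $X\subset\PP^\nu$ be finite, nonempty and closed under conjugation. At each
node, prescribe the $\ell$-jet of an $a\times b$ matrix function that is
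homogeneous of degree $-1$, with conjugate jets at conjugate nodes. Let
$\kappa\in\R^{\nu+1}$ and $\varepsilon>0$. Then there are real matrices
$\wh L$, $\wh R$ and $\wh K_0,\ldots,\wh K_\nu\in\R^{r\times r}$ with
$r\le\gamma_\ell\,\rho(X)(a+b)$ and
\begin{equation}\label{eq:near}
  \wh K_i=\wh K_i^\trans,\qquad\|\wh K_i-\kappa_iI\|_2\le\varepsilon,
\end{equation}
such that $\wh K(x)=\sum_ix_i\wh K_i$ is invertible on $X$ and
$\wh L\wh K(x)^{-1}\wh R$ has the prescribed jets.
\end{theorem}

\begin{proof}
After an arbitrarily small change of $\kappa$, the form
$\kappa(x)=\sum_i\kappa_ix_i$ has no zero on $X$. By homogeneity, it suffices to
match the jets on the hyperplane $\kappa(x)=1$. We identify this hyperplane with
$\C^\nu$ by real affine coordinates, again called $x$, and take $y$, $z$, $D$
from Lemma~\ref{lem:sep}.

For $x^\circ\in X$, let $\varphi_{x^\circ}(y,z)$ have degree at most $D$, be $1$
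at $x^\circ$ and vanish at the other nodes. There is a matrix polynomial
$Q_{x^\circ}(x)$ of degree at most $\ell$ such that
$\varphi_{x^\circ}^{\ell+1}Q_{x^\circ}$ has the prescribed jet at $x^\circ$. The
$\ell$-jets of this product at the other nodes vanish. So
$Q=\sum_{x^\circ}\varphi_{x^\circ}^{\ell+1}Q_{x^\circ}$ has all prescribed jets.

Let $u(x)$ and $v(x)$ be the vectors with entries $y^ix^\delta$ and
$z^ix^\delta$, respectively, where $0\le i\le(\ell+1)D$ and
$|\delta|\le\lfloor\ell/2\rfloor$, ordered by $i+|\delta|$. Their length is at
most $\gamma_\ell\rho(X)$. Every monomial of degree at most $\ell$ is a product
of two monomials of degree at most $\lfloor\ell/2\rfloor$ and one of degree at
most $1$. Therefore
\[
  Q=(v^\trans\otimes I_a)\,E\,(u\otimes I_b)
\]
for a matrix $E(x)$ with affine linear entries. Taking real parts of the
coefficients of $E$ does not change the jets on $X$, because $u$ and $v$ have
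real coefficients and the data are symmetric under conjugation. Let
$\mathcal E$ be the space of all such real $E$, and let $\mathcal J$ be the real
vector space of all conjugation-symmetric jet data. We have shown that the
linear map $\Phi_0\colon\mathcal E\to\mathcal J$, which sends $E$ to the jets of
$(v^\trans\otimes I_a)E(u\otimes I_b)$, is surjective.

Each entry of $u$ or $v$ after the first is an earlier entry times a real linear
form. Hence $u=(I-T_u)^{-1}e_1$ and $v=(I-T_v)^{-1}e_1$, where $T_u(x)$ and
$T_v(x)$ are strictly lower triangular with linear entries. With
\[
  T=\begin{bmatrix}T_u\otimes I_b&0\\E&T_v^\trans\otimes I_a\end{bmatrix},\qquad
  R=\begin{bmatrix}e_1\otimes I_b\\0\end{bmatrix},\qquad
  L=\begin{bmatrix}0&e_1^\trans\otimes I_a\end{bmatrix},
\]
we get $L(I-T)^{-1}R=(v^\trans\otimes I_a)E(u\otimes I_b)$. The size $r$ of $T$
is at most $\gamma_\ell\rho(X)(a+b)$. We reverse the order of the second group
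of coordinates, which makes $T$ strictly lower triangular.

For real $\tau\ne0$, let $S=\operatorname{diag}(\tau,\tau^2,\ldots,\tau^r)$ and
\[
  \wh K=I-STS^{-1}-(STS^{-1})^\trans,\qquad \wh L=LS^{-1},\qquad \wh R=SR .
\]
Then $\wh L\wh K^{-1}\wh R=L(I-T-S^{-2}T^\trans S^2)^{-1}R$. The nonzero entries
of $STS^{-1}$ are $\tau^{i-j}T_{ij}$, and those of $S^{-2}T^\trans S^2$ are
$\tau^{2(i-j)}T_{ij}$, in both cases with $i>j$. The jets $\Phi(\tau,E)$ of
$\wh L\wh K^{-1}\wh R$ thus extend to a smooth map into $\mathcal J$ on a
neighborhood of $\{0\}\times\mathcal E$, and $\Phi(0,\cdot)=\Phi_0$.

Since $\Phi_0$ is surjective, the implicit function theorem gives a continuous
$E(\tau)$, defined near $\tau=0$, for which $\Phi(\tau,E(\tau))$ equals the
prescribed data. Along this path, the coefficients of $\wh K-I$ are symmetric and
$O(\tau)$. The extension of $\wh K$ from the hyperplane to a linear pencil on
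$\C^{\nu+1}$ therefore has symmetric coefficients $\wh K_i=\kappa_iI+O(\tau)$.
Any sufficiently small $\tau\ne0$ gives the result.
\end{proof}

\section{Matching parameter sensitivities}\label{sec:sens}

If the bilinear terms factor through a space of small dimension, then all
transfer functions are built from the blocks of one linear transfer function
with few rows and columns. We construct such a factorization separately at each
node and use Theorem~\ref{thm:pencil} to join the pieces.

\begin{theorem}[Matrix interpolation at many samples]\label{thm:main}
Let $G$ be a real system of the form~\eqref{eq:struct}, and let a family of
samples be given that is closed under conjugation and has node set $X$ and
overlap $\chi$. Let $\kappa\in\R^{\nu+1}$, $\varepsilon>0$,
$\ell=1+\max_i\ell_i$ and
\[
  r_*=\gamma_\ell\,\rho(X)\,\big(2\chi(n_N+1)\,r_0+n_B+n_C\big).
\]
\begin{enumerate}[label=(\alph*)]
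\item There is a model $\wh G$ of the same structure and of order $r\le r_*$
  that satisfies~\eqref{eq:near} and has the following properties for every
  sample. All $\wh\cK(\sigma_i,\mur)$ are invertible, the
  conditions~\eqref{eq:values} and~\eqref{eq:grad} hold, and $\wh G_1$ has the
  same $\ell$-jet as $G_1$ at each $(\sigma_i,\mur)$.
\item With order $r\le2kr_*$, one can achieve in addition that
  $\|\wh N_i\|_2\le\varepsilon$ for all $i$ and $\wh G_j\equiv0$ for $j>2k$.
\item Suppose that $B$ has full column rank, that $C$ has full row rank, and
  that every nontrivial real linear combination of the $J=\nu+1+n_N$ matrices
  $K_i$, $N_i$ has rank at least $Jr+n_B+n_C$. Then the model of order $r$ from
  Part~(a) or~(b) is a projection~\eqref{eq:proj} of $G$. These assumptions hold
  for generic matrices if $n\ge J(r+1)+n_B+n_C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \emph{Step 1: local subspaces.}
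To each sample we assign the columns of the products
\begin{equation}\label{eq:right}
  \partial_{s^{\ell_i}}(\cN_{w_i}\cK^{-1})(\sigma_i,\mur)\cdots
  \partial_{s^{\ell_1}}(\cN_{w_1}\cK^{-1}\cB)(\sigma_1,\mur),\qquad 1\le i<k,
\end{equation}
and the transposed rows of the products
\begin{equation}\label{eq:left}
  \partial_{s^{\ell_k}}(\cC\cK^{-1})(\sigma_k,\mur)\cdots
  \partial_{s^{\ell_{i+1}}}(\cN_{w_{i+1}}\cK^{-1})(\sigma_{i+1},\mur)\,
  \partial_{s^{j}}(\cN_{w_i}\cK^{-1})(\sigma_i,\mur),
\end{equation}
where $1\le i\le k$ and $0\le j\le\ell_i$. All input indices are admitted, and
for $i=k$ the product~\eqref{eq:left} means
$\partial_{s^j}(\cC\cK^{-1})(\sigma_k,\mur)$. These are at most
$r_V+r_W\le2r_0$ vectors.

For $x\in X$, let $\cS_x$ be the span of the vectors of all samples that meet
$x$. Let $\cS_x^+$ be the sum of the spaces $\cS_{x'}$ over the neighbors $x'$
of $x$, and put $t=\max_x\dim\cS_x^+\le2\chi r_0$. All these spaces are
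invariant under conjugation, so their orthogonal projectors $\Pi_x$, $\Pi_x^+$
are real symmetric. The projectors for $x$ and $\bar x$ are the same.

For a generic $\Omega\in\R^{n\times t}$, each matrix $\Pi_x^+\Omega$ has range
$\cS_x^+$. So there are $\Lambda_x=\Lambda_{\bar x}\in\R^{t\times n}$ with
$\Pi_x^+\Omega\Lambda_x=\Pi_x^+$. Multiplication by $\Pi_{x'}$ gives
\begin{equation}\label{eq:link}
  \Pi_{x'}\Omega\Lambda_x=\Pi_{x'}\qquad\text{for all neighbors }x,x'.
\end{equation}

\emph{Step 2: the model.}
Apply Theorem~\ref{thm:pencil} with $a=n_C+n_Nt$ and $b=n_B+t$, prescribing at
the node $x$ the $\ell$-jet of
\[
  F_x(\cdot)=
  \begin{bmatrix}C\\\Lambda_xN_1\\\vdots\\\Lambda_xN_{n_N}\end{bmatrix}
  K(\cdot)^{-1}\begin{bmatrix}B&\Pi_x\Omega\end{bmatrix}.
\]
This yields $\wh F=\wh L\wh K^{-1}\wh R$ of order $r\le r_*$
with~\eqref{eq:near}. Denote the corresponding block rows of $\wh L$ by
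$\wh C,\wh L_1,\ldots,\wh L_{n_N}$, write $\wh R=[\wh B\ \ \wh U]$, and set
$\wh N_i=\wh U\wh L_i$. This defines $\wh G$. The upper left block of $\wh F$
gives the statement on $\wh G_1$.

Let $j\ge2$ and $h^{(i)}=h(s_i,\mu)$. Up to the functions $f_{w,i}$, $f_B$,
$f_C$ from~\eqref{eq:struct}, a block of $\wh G_j$ is a sum of products
\[
  \big(\wh C\wh K(h^{(j)})^{-1}\wh U\big)
  \big(\wh L_{i_{j-1}}\wh K(h^{(j-1)})^{-1}\wh U\big)\cdots
  \big(\wh L_{i_1}\wh K(h^{(1)})^{-1}\wh B\big)
\]
of blocks of $\wh F$. Evaluate at frequencies and the parameter of one sample,
and let $x^{(1)},\ldots,x^{(j)}$ be the corresponding nodes. In the
conditions~\eqref{eq:values} and~\eqref{eq:grad}, no factor is differentiated
more than $\ell$ times. By the chain rule, we may therefore replace $\wh F$ by
$F_{x^{(i)}}$ in the $i$-th factor from the right. The nodes $x^{(i)}$ are
neighbors of each other, so~\eqref{eq:link} applies. Hence the derivatives in
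question of a block of $\wh G_j$ equal those of
\begin{equation}\label{eq:inserted}
  Y_j\,\Pi_{x^{(j)}}\,Y_{j-1}\cdots Y_2\,\Pi_{x^{(2)}}\,Y_1,
\end{equation}
where $Y_j\cdots Y_1$ is the factorization~\eqref{eq:tf} of the same block of
$G_j$ and the projectors are constant.

\emph{Step 3: removing the projectors.}
The variable $s_i$ occurs only in $Y_i$. A derivative of~\eqref{eq:inserted} as
in~\eqref{eq:values} is thus a single product with differentiated factors, and
we put $c=\max\{\eta,1\}$. A derivative as in~\eqref{eq:grad} is a sum of such
products, and in each summand we let $c$ be the position of the factor that
carries the additional derivative.

In both cases, the product of the differentiated factors in the positions
$i,\ldots,1$ has the form~\eqref{eq:right} for every $i<c$. The product of those
in the positions $j,\ldots,i$ has the form~\eqref{eq:left} for every $i>c$. Each
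projector in~\eqref{eq:inserted} fixes all vectors of the sample. So the
projectors to the right of position $c$ can be removed one at a time, starting
from the right end, and those to the left of it starting from the left end. What
remains is the same derivative of $G_j$. This proves~\eqref{eq:values}
and~\eqref{eq:grad}.

(b) Let $\Sigma$ be the lower shift matrix of size $2k$, and let $\tau>0$.
Replace $\wh K_i$, $\wh N_i$, $\wh B$, $\wh C$ by
\[
  I_{2k}\otimes\wh K_i,\qquad \tau\Sigma\otimes\wh N_i,\qquad
  e_1\otimes\wh B,\qquad [1,\tau^{-1},\ldots,\tau^{1-2k}]\otimes\wh C .
\]
This preserves~\eqref{eq:near} and $\wh G_1,\ldots,\wh G_{2k}$, and all higher
transfer functions become zero. It remains to take $\tau$ small.

(c) Call the $J$ matrices $A_1,\ldots,A_J$ and their reduced counterparts
$\wh A_1,\ldots,\wh A_J$. It suffices to find $V$ with $CV=\wh C$ such that
$[A_1V,\ldots,A_JV,B]$ has full column rank. The equation
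\[
  W^\trans[A_1V,\ldots,A_JV,B]=[\wh A_1,\ldots,\wh A_J,\wh B]
\]
then has a solution $W$. We use the principle that operators without a
combination of low rank are locally independent, cf.~\cite{BS}.

Suppose that the columns $v_1,\ldots,v_{j-1}$ of $V$ have been chosen. Let
$\mathcal U$ be spanned by the columns of $B$ and all $A_iv_l$ with $l<j$, so
that $\dim\mathcal U\le n_B+J(r-1)$. For each unit vector $\lambda\in\R^J$, the
space $\{v:\sum_i\lambda_iA_iv\in\mathcal U\}$ has dimension at most $n-n_C-J$.
The union of these spaces is a semialgebraic set of dimension at most $n-n_C-1$.
It cannot contain the affine space $\{v:Cv=\wh Ce_j\}$, which has dimension
$n-n_C$. So this affine space contains a vector $v_j$ for which
$A_1v_j,\ldots,A_Jv_j$ are independent modulo $\mathcal U$. Induction on $j$
gives $V$.

Finally, the matrices of rank at most $n-J$ form a cone of codimension
$J^2\ge J$. A generic subspace of dimension $J$ meets this cone only in zero,
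which proves the last statement.
\end{proof}

\begin{remark}\label{rem:stable}
With $\kappa=(1,\ldots,1)$ and $\varepsilon<1$, all $\wh K_i$ are symmetric
positive definite. For stability, suppose that some scalar model satisfies
\begin{equation}\label{eq:margin}
  \Big|\sum_i\kappa_ih_i(s,\mu)\Big|\ge c_0\sum_i|h_i(s,\mu)|>0
  \qquad\text{for }\operatorname{Re}s\ge0,\ \mu\in\M .
\end{equation}
By~\eqref{eq:near}, $\|\wh\cK-(\sum_i\kappa_ih_i)I\|_2\le\varepsilon\sum_i|h_i|$.
For $\varepsilon<c_0$, the matrix $\wh\cK(s,\mu)$ is therefore invertible in the
closed right half-plane for every $\mu\in\M$, sampled or not.
\end{remark}

\begin{remark}
Step~2 of the proof works for any $\ell$ and any assignment of vectors to
samples that respects conjugation. Add to the vectors of a sample the columns of
all derivatives up to order $\ell$, in frequencies and parameters, of the
partial products $Y_i\cdots Y_1$, $i<k$, of $G_k$. The projectors then fix the
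$\ell$-jets of these products, and the whole $\ell$-jet of $G_k$ is matched. For
$\ell=2$, this includes the parameter Hessian considered in~\cite{CGB}. In
$r_*$, the factor $2r_0$ is replaced by the new number of vectors per sample,
which does not depend on $q$.
\end{remark}

\section{Optimality of the reduced order}\label{sec:opt}

Both terms in~\eqref{eq:rho} are necessary. The following bounds apply to all
models of the same structure, whether or not they are projections.

\begin{theorem}[Lower bounds for every node set]\label{thm:lower}
Fix a structure~\eqref{eq:struct} with $f_B=I_m$ and $f_C=I_p$, and a family of
samples that is closed under conjugation and has node set $X$. Let
$w=\min\{m,p\}$, and let $X_0\subseteq X$ be nonempty and closed under
conjugation. For each node in $X_0$, fix a pair $(\sigma_i,\mur)$ that gives
this node.
\begin{enumerate}[label=(\alph*)]
\item There is a system $G$ of this structure, with $K$ invertible on $X$, for
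  which the following holds. Every model of the same structure with $\wh\cK$
  invertible and $\wh G_1=G_1$ at the fixed pairs has order
  \[
    r\ge\frac{w\,\rho(X_0)}{\sqrt{\nu+3}} .
  \]
\item Suppose that the Jacobian of $(s,\mu)\mapsto[h(s,\mu)]\in\PP^\nu$ has rank
  $\nu$ at the fixed pairs. Then there is a system for which every such model
  that also matches $\nabla G_1$ at these pairs has order $r\ge w\rho(X_0)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize the nodes by $\kappa(x)=1$, where $\kappa$ is a real linear form
without zeros on $X$. Let $F$ and $\wh F$ be the leading $w\times w$ blocks of
$CK(x)^{-1}B$ and $\wh C\wh K(x)^{-1}\wh B$. By homogeneity, the conditions in
Part~(a) imply $\wh F=F$ on $X_0$. Those in Part~(b) imply that the $1$-jets
agree. By Theorem~\ref{thm:pencil}, all conjugation-symmetric $1$-jets of $F$ on
$X$ are attained by some system. We may therefore choose the data freely.

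First let $\rho(X_0)=\sqrt{|X_0|}$. The data range over a real vector space of
dimension $\Delta=w^2|X_0|$ in Part~(a) and $\Delta=(\nu+1)w^2|X_0|$ in
Part~(b). The function $\wh F$ depends rationally on $(\nu+1)r^2+2wr$ real
numbers. For each of the finitely many $r$ for which this count is less than
$\Delta$, the attainable data form a null set. Choose data outside these sets,
with an invertible value at some node. Then $r\ge w$, and so
$(\nu+3)r^2\ge\Delta$. This gives both bounds.

Otherwise, there is an irreducible curve $\Gamma$ of degree $e$ with
$n_\Gamma=|X_0\cap\Gamma|=e\rho(X_0)\ge2$. Pick $x^\circ\in X_0\cap\Gamma$.
Prescribe $F=I_w$ at $x^\circ$ and at its conjugate, and $F=0$ at the other
nodes. By the Schur complement formula, $\det\wh K(x)\det\wh F(x)$ is a
polynomial. It is homogeneous of degree $r-w$ and nonzero at $x^\circ$. It
vanishes to order at least $w$ at each of at least $n_\Gamma-2$ nodes on
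$\Gamma$. B\'ezout's theorem gives $(r-w)e\ge w(n_\Gamma-2)$, and hence
\[
  r\ge\frac{w(n_\Gamma-1)}e\ge\frac{w\rho(X_0)}2 .
\]
Since $\nu\ge1$, this again gives both bounds.
\end{proof}

With $X_0=X$, we see that for constant $\cB$, $\cC$ and bounded overlap, the
order in Theorem~\ref{thm:main}(a) is optimal up to a factor that does not
depend on the samples. If only~\eqref{eq:values} and~\eqref{eq:grad} are
required, one can take for $X_0$ the nodes that belong to $\sigma_1$ or
$\sigma_k$. This is still all of $X$ if $k\le2$, or if each sample repeats one
frequency. For random samples, the two bounds have the same growth for every $k$.

\begin{corollary}[Random samples]\label{cor:random}
Let $\M$ be a box, let $h$ be analytic and nonzero on $\mathrm i\R\times\M$, and
suppose that its image in $\PP^\nu$ is not contained in an algebraic curve. For
even $q$, draw $q/2$ samples independently from $(\mathrm i\R)^k\times\M$, such
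that each pair $(\sigma_i,\mur)$ has a density, and add their conjugates. Then
the following holds almost surely.
\begin{enumerate}[label=(\alph*)]
\item For every system with $\cK$ invertible at the samples, the model in
  Theorem~\ref{thm:main}(a) has order
  \[
    r\le2k\gamma_\ell\big(4(n_N+1)r_0+n_B+n_C\big)\sqrt q .
  \]
\item If $f_B=I_m$ and $f_C=I_p$, there is a system for
  which~\eqref{eq:values} requires $r\ge\min\{m,p\}\sqrt{q/(2\nu+6)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratios of the $h_i$ generate a field of transcendence degree at least $2$.
After renumbering, no nonzero form in three variables vanishes identically on
$(h_0,h_1,h_2)$. By analyticity, any fixed nonzero form in $x_0,x_1,x_2$ is
almost surely nonzero at a random node. In particular, independent nodes are
almost surely distinct, and so $\chi\le2$.

The set $X$ is a union of $2k$ sets $X'$, each consisting of $q/2$ independent
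nodes. Each further independent node almost surely lowers the dimension of a
nonzero space of such forms by one. Hence, almost surely, no nonzero form of
degree $e$ in $x_0,x_1,x_2$ vanishes at more than $\binom{e+2}2-1\le2e^2$ points
of $X'$. By projection to the first three coordinates, every irreducible curve
$\Gamma$ of degree $e$ lies in the zero set of such a form. Thus
\[
  |X'\cap\Gamma|\le\min\{q/2,\,2e^2\}\le e\sqrt q,
\]
and $\rho(X)\le2k\sqrt q$. This proves Part~(a). Part~(b) follows from
Theorem~\ref{thm:lower}(a), because at least $q/2$ nodes belong to $\sigma_1$.
\end{proof}

\begin{remark}
Some assumption on the matrices is needed in Theorem~\ref{thm:main}(c). Take
$h=(1,s,\mu)$, constant $\cB$, $\cC$ and random samples, and consider systems
with $K_2=0$. Every projection has $\wh K_2=0$ and is therefore a model of the
structure $h=(1,s)$. For that structure all nodes lie on a line. By
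Theorem~\ref{thm:lower}, projections need an order proportional to $q$ for some
of these systems, while Corollary~\ref{cor:random} gives models of order
$O(\sqrt q)$.
\end{remark}

\section{Examples}\label{sec:examples}

We evaluate the bounds for two structures. In both cases $\ell_i=0$, so that
$\gamma_\ell=5$. The samples are $(\sigma,\ldots,\sigma,\mur)$, where
$(\sigma,\mur)$ runs over a tensor grid with $g$ points on each axis. The
frequencies are imaginary and closed under conjugation.

\subsection{A time-delay system}

The heated rod in~\cite[Section~5.1]{BGW2} has $m=p=1$, constant $\cN$, $\cB$,
$\cC$, and
\[
  \cK(s,\mu)=-A_0+sI+\mu(1-e^{-s})A_d,\qquad\mu\in[1,10].
\]
Thus $h=(1,s,\mu(1-e^{-s}))$. Let $k=2$, so that $r_0=2$, and assume that
$e^{-\sigma}\ne1$ on the grid. Then there are $q=g^2$ distinct nodes and
$\chi\le2$. The nodes lie on the $g$ lines $x_1=\sigma x_0$, with $g$ nodes on
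each. Any other irreducible curve $\Gamma$ meets each of these lines in at most
$\deg\Gamma$ points. Hence $\rho(X)=g$, and Theorem~\ref{thm:main} gives
$r\le90g$. The construction of~\cite{BGW2} uses $2g^2$ basis vectors.

For $\operatorname{Re}s\ge0$, we have $|1+s|\ge\max\{1,|s|\}$ and $|h_2|\le20$.
So~\eqref{eq:margin} holds with $\kappa=(1,1,0)$ and $c_0=1/22$. For
$\varepsilon<1/22$, the linear part of the reduced model is a retarded delay
equation without characteristic roots in the closed right half-plane. It is
exponentially stable for all $\mu\in[1,10]$.

\subsection{A mechanical system}

For~\eqref{eq:mech} with $\M=[0,1]^d$ and $d\ge1$, we have
$h=(1,s,s^2,\mu_1,\ldots,\mu_d)$, $|X|=q=g^{d+1}$ and $\chi\le2$. On an
irreducible curve $\Gamma$ through a node, some affine coordinate is not
constant. This coordinate takes at most $g$ values on $X$, so
$|X\cap\Gamma|\le g\deg\Gamma$. Hence $\rho(X)=g^{(d+1)/2}$ and
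\[
  r\le5\big(4(m+1)r_0+m+p\big)\,g^{(d+1)/2},
\]
compared with $r_0\,g^{d+1}$ basis vectors in~\cite{BGW2}. The constant does not
depend on $d$. The reduced mass, damping and stiffness matrices can all be taken
symmetric positive definite, and all $d$ parameter sensitivities of $G_k$ are
matched at every sample.

The situation is different if the parameters enter only the bilinear terms, as
in~\cite[Section~5.2]{BGW2}. Then $h=(1,s,s^2)$, all nodes lie on a conic, and
$\rho(X)\ge|X|/2$. By Theorem~\ref{thm:lower}, linear growth in the number of
frequencies cannot be avoided for this structure.

\section{Conclusions}\label{sec:concl}

For real parametric bilinear systems and conjugation-closed samples of bounded
overlap, the conditions enforced by two-sided interpolatory projection can be
met by a model of the same structure and of order $O(\rho(X))$. The model is
always well defined, its linear part can be given symmetric positive definite
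coefficients, and it is a projection under a generic rank condition. For
constant input and output matrices, $\rho(X)$ also gives the worst-case order
needed to match the first transfer function on $X$, up to a factor that is
independent of the nodes.

The constants have not been optimized. The scaling in
Theorem~\ref{thm:pencil} can also produce very large input and output matrices.
It remains open whether the same order can be reached by a well-conditioned
algorithm, and with a guaranteed error between the samples.

\end{document}
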